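# Shrinking Gaussian Weight Perturbations with Correlation: Sharp Thresholds and Exact Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for adversarial training add Gaussian noise to each $h\times h$ weight matrix, and they improve as the spectral norm of that noise decreases. Jin et al. allowed the noise an arbitrary correlation matrix $R$ and derived a bound that is smallest at $R=I$. We ask whether independence really is the best case: can standard Gaussian entries be correlated so that the norm falls below $2\sqrt h$ with high probability?

We show that the constant 2 cannot be lowered if $\|R\|_F^2=o(h^3)$, if $-\ln\det R=o(h^2)$, or if $R$ is any mixture of Kronecker products. Both thresholds are sharp, and at $\|R\|_F^2=h^{3+o(1)}$ the constant can already be lowered to $\sqrt2$. We also determine the optimal constant exactly as a function of $\lambda_{\min}(R)$. The same function gives the exact trade-off with $\det R$ under strong correlation, but provably not under weak correlation. As a consequence, correlation can reduce the KL term of the underlying PAC-Bayesian argument by a factor approaching 4, and by no more.

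## 1. Introduction

Margin-based PAC-Bayesian analyses of neural networks, for both natural and adversarial training [2, 3, 4], add Gaussian noise $U$ to each weight matrix. The noise level $\sigma$ is raised until the spectral norm of $U$ reaches the largest value that the margin tolerates. For independent entries, this norm is about $2\sigma\sqrt h$.

Jin, Yi, Huang, Schewe and Huang [1] keep every entry distributed as $\mathcal N(0,\sigma^2)$, but give the entries a correlation matrix $R$. Their bound depends on $-\ln\det R$ and on the spectral norms of $R'=\mathbb E\,U^\top U/\sigma^2$ and $R''=\mathbb E\,UU^\top/\sigma^2$. Their training method S$^2$O penalizes $\|R\|_F^2$ through a Kronecker-factored estimate. Since $\det R\le1$ and $\|R'\|,\|R''\|\ge h$, all these terms are minimized by independent weights.

However, $R'$ and $R''$ enter only through an upper estimate of $\|U\|$, and such an estimate cannot tell whether correlation ever helps. We therefore study the norm itself: *can correlation make the perturbation smaller, and how much correlation does this take?*

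Let $\kappa$ be the high-probability upper limit of $\|U\|/(\sigma\sqrt h)$, so that independence gives $\kappa=2$. We answer the question for each of the following objects of [1].

- **Frobenius norm.** The threshold is $\|R\|_F^2\asymp h^3$. Below it, $\kappa\ge2$. A budget of $\epsilon h^3$ allows $\kappa<2$ for every $\epsilon>0$, and a budget of $h^{3+o(1)}$ allows $\kappa\le\sqrt2$.
- **Kronecker factorization.** Mixtures of Kronecker products have $\kappa\ge2$, however strongly correlated they are.
- **Smallest eigenvalue.** Under $R\succeq\theta I$, the minimum of $\kappa$ is exactly
$$\Phi(\theta)=\sqrt{\frac{\theta\,(\zeta+3)^3}{8(\zeta+1)}},\qquad \zeta=\sqrt{8/\theta-7}.\tag{1}$$
- **Determinant.** Under $\det R\ge\theta^{h^2}$, the minimum is again $\Phi(\theta)$ when $\theta\le1/37$. Near $\theta=1$ the optimal gain $2-\kappa$ has order $1-\theta$, whereas $2-\Phi(\theta)$ has order $(1-\theta)^2$.

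Sec. 3 proves the lower bounds by extracting scalar inequalities from a resolvent identity. Sec. 4 gives the constructions, which exploit anticommutation. Sec. 5 returns to the PAC-Bayesian bound.

These results differ from sharp matrix concentration inequalities [7, 8, 9], which approximate the norm by a free-probability value when $\|R\|$ is well below $h$. Every matrix that improves on independence turns out to lie outside that range.

## 2. Preliminaries

**Basic Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices and of linear maps on matrices. The trace is $\operatorname{Tr}$, and $\operatorname{tr}$ is the trace divided by the dimension. For a random matrix $Y$, let $|Y|_p=(\mathbb E\operatorname{tr}(Y^\top Y)^{p/2})^{1/p}$.

For a positive semidefinite $h^2\times h^2$ matrix $R$, let $X=X_R$ be the centered Gaussian $h\times h$ matrix with $\operatorname{Cov}(\operatorname{vec}X)=R/h$. Thus $U=\sigma\sqrt h\,X$. A correlation matrix is such an $R$ with unit diagonal. We also put
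$$\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
so that $\|\hat X\|=\|X\|$ and $J\hat XJ=-\hat X$. Limits are taken as $h\to\infty$ unless stated otherwise.

**Gaussian Facts.** Besides integration by parts and the Poincaré inequality, we use three standard facts [19].

- **(G1)** If $0\preceq R_0\preceq R$, then $\mathbb P(\|X_{R_0}\|\le t)\ge\mathbb P(\|X_R\|\le t)$ (Anderson's inequality).
- **(G2)** For fixed $B$, the variance of $\|B+X_R\|$ is at most $\|R\|/h$.
- **(G3)** If $\mathbb P(\|X_R\|\le t)\ge p_0>0$, then $\mathbb E\|X_R\|^4\le C(p_0)\,t^4$.

## 3. Lower Bounds on the Perturbation Radius

**Definition 3.1.** A *family* $\mathbf R$ assigns a correlation matrix $R$ to each of infinitely many widths $h$. Its *radius* and its two statistics are
$$\kappa(\mathbf R)=\inf\{t:\mathbb P(\|X_R\|\le t)\to1\},$$
$$\rho(\mathbf R)=\limsup\frac{\|R\|_F^2}{h^3},\qquad\theta(\mathbf R)=\liminf\,(\det R)^{1/h^2}.$$
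We use the same notation for sequences of positive semidefinite matrices.

High probability is the relevant notion because all layers of a deep network must be controlled at once. It also excludes a trivial example: one Gaussian variable times a Hadamard matrix has small norm, but only with constant probability.

### 3.1. The Frobenius Norm

**Lemma 3.2.** *If $R\succeq0$, $\operatorname{tr}R\le1$ and $\operatorname{tr}R\to1$, then $\kappa(\mathbf R)\ge2-6\rho(\mathbf R)^{1/5}$.*

The proof is in Appendix A.

**Theorem 3.3.** *Every family satisfies $\kappa(\mathbf R)\ge2-6\rho(\mathbf R)^{1/5}$. If $\|R\|_F^2=o(h^3)$, then moreover $\mathbb P(\|X_R\|\le t)\to0$ for every $t<2$.*

**Proof 3.3.** The first claim is Lem. 3.2. For the second, suppose that $\mathbb P(\|X_R\|\le t)\ge p_0>0$ along a subsequence. Put $\rho_h=\|R\|_F^2/h^3$ and $T=h\sqrt{\rho_h}$. Let $R_0=\min(R,T)$, obtained by capping the eigenvalues of $R$ at $T$. Then
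$$\operatorname{tr}(R-R_0)\le\frac{\|R\|_F^2}{Th^2}=\sqrt{\rho_h}\to0,$$
so Lem. 3.2 gives $\kappa(\mathbf R_0)\ge2$. On the other hand, $\|R_0\|/h\to0$, so (G1) and (G2) give $\kappa(\mathbf R_0)\le t<2$. This is a contradiction. ∎

### 3.2. Kronecker-Factored Correlations

Call $R$ a *Kronecker mixture* if $R=\sum_jP_j\otimes Q_j$ with positive semidefinite $h\times h$ factors. The Laplace approximation used in [1] produces matrices of this form, and so does any convex combination of its estimates on clean and adversarial data.

**Theorem 3.4.** *For every family of Kronecker mixtures and every $t<2$, we have $\mathbb P(\|X_R\|\le t)\to0$.*

**Proof 3.4.** Suppose that $\mathbb P(\|X\|\le t)\ge p_0>0$ along a subsequence. By (G3), $\mathbb E\|X\|^2\le K$ for a constant $K$. We show that $\rho_h=\|R\|_F^2/h^3\to0$, which contradicts Thm. 3.3.

Diagonalizing the factors, write $X=\sum_ig_i\sqrt{w_i}\,x_iy_i^\top$. Here the $g_i$ are independent standard Gaussians, $x_i,y_i$ are unit vectors, and $\sum_iw_i=h$. Let $\Sigma=R/h$. For every matrix $Z$,
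$$\operatorname{Var}\langle Z,X\rangle=\sum_iw_i(x_i^\top Zy_i)^2\le\sum_iw_i\|Zy_i\|^2=\operatorname{Tr}\big(Z\,\mathbb E[X^\top X]Z^\top\big)\le K\|Z\|_F^2.$$
Hence $\|\Sigma\|\le K$.

Put $\xi_i=x_i^\top Xy_i$, so that $|\xi_i|\le\|X\|$, and let $\mu(i)=w_i/h$. Then
$$\sum_i\mu(i)\operatorname{Var}\xi_i=\frac{\operatorname{Tr}\Sigma^2}{h}=\rho_h,\qquad\sum_{i,j}\mu(i)\mu(j)\operatorname{Cov}(\xi_i,\xi_j)^2=\frac{\operatorname{Tr}\Sigma^4}{h^2}\le\frac{K^3}{h}.$$
Suppose that $\rho_h\ge2c>0$ along a further subsequence. The set $A=\{i:\operatorname{Var}\xi_i\ge c\}$ then has $\mu(A)\ge c/K$.

Fix $m$ and draw $m$ independent indices from $\mu(\cdot\mid A)$. The expected sum of their squared pairwise covariances is $O(1/h)$. So we can choose $m$ of the $\xi_i$, each of variance at least $c$, whose correlation matrix tends to $I_m$. This gives $p_0\le\mathbb P(\sqrt c\,|g_1|\le t)^m$, which is false for large $m$. ∎

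### 3.3. The Determinant and the Smallest Eigenvalue

A bound on the determinant allows eigenvalues of $R$ far above $h$, and these may carry most of the variance. The next lemma separates their effect from that of the remaining eigenvalues.

**Lemma 3.5.** *Let $\mathbf R$ be a family, let $z>\kappa(\mathbf R)$, and let $\theta\in[0,1]$.*

*(a) If $\theta(\mathbf R)\ge\theta$, there are $s\in[\theta,1]$ and scalar random variables $0<u\le\omega\le z$ such that*
$$\mathbb E(z-\omega)u\ge s,\qquad\mathbb E\,\omega(\omega-u)\ge1-s,\qquad\mathbb E\ln\big((z-\omega)u\big)\ge\ln\theta.\tag{2}$$

*(b) If $R\succeq\theta I$ for every $h$, there is such a pair satisfying the first two inequalities with $s=\theta$ and with $\omega$ constant.*

**Lemma 3.6.** *For $0<\theta\le1$, the function in Eq. (1) satisfies*
$$\Phi(\theta)=\min_{\omega>\sqrt{1-\theta}}\Big(\omega+\frac{\theta\omega}{\omega^2-1+\theta}\Big).\tag{3}$$
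*It tends to 1 as $\theta\to0$, and $2-\Phi(\theta)\sim(1-\theta)^2$ as $\theta\to1$. If $\theta\le1/37$, there is $\lambda>0$ such that, for all $0<u\le\omega<1$,*
$$(1-\omega)u+\omega(\omega-u)+\lambda\ln\big((1-\omega)u\big)\le\Phi(\theta)^{-2}+\lambda\ln\big(\theta\,\Phi(\theta)^{-2}\big).\tag{4}$$

These lemmas are proved in Appendices B and C. Together they give the following theorem.

**Theorem 3.7.** *Let $\mathbf R$ be a family.*

*(a) $\kappa(\mathbf R)^2\ge1+3\theta(\mathbf R)$.*

*(b) If $R\succeq\theta I$ for every $h$, with $\theta>0$, then $\kappa(\mathbf R)\ge\Phi(\theta)$.*

*(c) If $\theta(\mathbf R)\ge\theta$ and $0<\theta\le1/37$, then $\kappa(\mathbf R)\ge\Phi(\theta)$.*

**Proof 3.7.** Take any $z>\kappa(\mathbf R)$ and apply Lem. 3.5.

(a) The expression $4(z-\omega)u+\omega(\omega-u)$ is affine in $u$, and it is at most $z^2$ at both $u=0$ and $u=\omega$. Taking expectations gives $z^2\ge4s+1-s\ge1+3\theta(\mathbf R)$.

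(b) Since $\omega$ is constant, the second inequality in Eq. (2) gives $0<\mathbb Eu\le(\omega^2-1+\theta)/\omega$. The first gives $z\ge\omega+\theta/\mathbb Eu$, and Eq. (3) yields $z\ge\Phi(\theta)$.

(c) The third inequality in Eq. (2) forces $\omega<z$ almost surely. Apply Eq. (4) to $(\omega/z,u/z)$ and take expectations:
$$z^{-2}+\lambda\ln(\theta z^{-2})\le\Phi(\theta)^{-2}+\lambda\ln\big(\theta\,\Phi(\theta)^{-2}\big).$$
The left side is strictly decreasing in $z$, so $z\ge\Phi(\theta)$. ∎

## 4. Constructions

### 4.1. Three Tools

**Cutting.** Suppose that a matrix has been constructed at a width $h'\ge h$ with $h'/h\to1$. Keep its top-left $h\times h$ corner and rescale by $\sqrt{h'/h}$. This replaces $R$ by a principal submatrix. It does not increase $\kappa$, $\|R\|$ or $\|R\|_F$, and it does not decrease $\lambda_{\min}(R)$. By the inequalities of Fischer and Hadamard, it does not decrease $\det R$.

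Hadamard matrices exist in every order $p+1$ with $p\equiv3\pmod4$ prime [18], and consecutive such orders have ratio tending to 1. Multiplying a Hadamard order by a power of two gives another one. So, to cover all large widths, it suffices to construct at widths $cn$, where $c=o(h)$ and $n$ is a Hadamard order. We do so without further comment.

**Adding independent noise.** We use the following published bound, which combines [7, Cor. 2.2] with Lehner's formula [11]. Let $Y=A_0+\sum_ig_iA_i$ have symmetric $d\times d$ coefficients, and put $\mathcal S(Z)=\sum_iA_iZA_i$. Then, for a universal $C$,
$$\mathbb E\|Y\|\le\max_\pm\inf_{Z\succ0}\lambda_{\max}\big(\pm A_0+Z^{-1}+\mathcal S(Z)\big)+C\|\operatorname{Cov}Y\|^{1/4}\|\mathcal S(I)\|^{1/4}(\ln d)^{3/4}.\tag{5}$$

**Lemma 4.1.** *Let $X_0$ have independent $\mathcal N(0,V_{ij}/h)$ entries with $V_{ij}\le2$. Fix an $h\times h$ matrix $B$ and a $2h\times2h$ matrix $0\prec Z\preceq KI$. Let $\mathcal D(Z)$ be diagonal with entries $h^{-1}\sum_b\hat V_{ab}Z_{bb}$. With probability $1-o(1)$,*
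$$\|B+X_0\|\le\lambda_{\max}\big(\hat B+Z^{-1}+\mathcal D(Z)\big)+o(1),$$
*uniformly in $B$ and $Z$ for fixed $K$.*

**Proof 4.1.** Apply Eq. (5) to $\hat B+\hat X_0$. Conjugation by $J$ shows that the two signs give the same infimum. The last term is $O(h^{-1/4}\ln^{3/4}h)$. Moreover, $\mathcal S(Z)-\mathcal D(Z)$ is $h^{-1}$ times the entrywise product of $\hat V$ and $Z$, so its Frobenius norm is $O(K/\sqrt h)$. Now use (G2). ∎

In particular, let $V\equiv\theta$ and $Z=(\omega-\hat B)^{-1}$, with $\omega-\|B\|$ bounded below by a positive constant. Then, with probability $1-o(1)$,
$$\|B+\sqrt\theta X_I\|\le\omega+\theta\operatorname{tr}\big[\omega(\omega^2-B^\top B)^{-1}\big]+o(1).\tag{6}$$

**Replication.** The third tool turns a small matrix into a large one whose entries have equal variances.

**Lemma 4.2.** *Let $Y$ be a centered Gaussian $b\times b$ matrix with $\mathbb E\|Y\|_F^2=b$, where $b$ is a power of two. Let $n$ be a Hadamard order and $h=b^3n$. There is a correlation matrix $R$ such that $X_R$, up to fixed orthogonal factors on the left and right, is a direct sum of $h/b$ independent copies of $Y$. In particular,*
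$$\|R\|=h\|\operatorname{Cov}Y\|,\qquad\|R\|_F^2=h^3\|\operatorname{Cov}Y\|_F^2/b.$$

**Proof 4.2.** Let $m=b^2n$, and let $H$ be a Hadamard matrix of order $m$. Take $m$ independent copies of $Y$. Shift their rows and columns cyclically, using each of the $b^2$ pairs of shifts $n$ times, and call the results $Y_1,\dots,Y_m$. Put
$$X=m^{-1}(H\otimes I_b)\operatorname{diag}(Y_1,\dots,Y_m)(H\otimes I_b)^\top.$$
Every entry has the form $m^{-1}\sum_c\pm(Y_c)_{ij}$, with variance $nb/m^2=1/h$. Orthogonal factors do not change the spectrum of the covariance. ∎

### 4.2. Crossing the Frobenius Threshold

**Theorem 4.3.** *For every sufficiently small $\epsilon>0$, there is a family with $\rho(\mathbf R)\le\epsilon^2$, $\|R\|\le(\epsilon+o(1))h$ and $R\succeq(1-\epsilon)I$, such that*
$$\kappa(\mathbf R)\le2-\epsilon^2/2+O(\epsilon^3).$$

**Proof 4.3.** Let $N\asymp\ln^2h$ be a power of two. Let $\Gamma$ be $N\times N$ with independent $\mathcal N(0,1/N)$ entries, and put
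$$\Gamma_\pm=\tfrac12(\Gamma\pm\Gamma^\top),\qquad Y=\Gamma_+\otimes I+I\otimes\Gamma_-.$$
Since $\operatorname{Tr}\Gamma_-=0$, we have $\|Y\|_F^2=N\|\Gamma\|_F^2$ identically. So $\operatorname{Cov}Y$ is a projection of rank $b=N^2$.

The cross terms in $Y^\top Y$ cancel, leaving
$$Y^\top Y=\Gamma_+^2\otimes I-I\otimes\Gamma_-^2.$$
By Wigner's theorem, the second and fourth moments of each of $\Gamma_+$ and $i\Gamma_-$ tend to $1/2$ in $L^1$. Hence $\operatorname{tr}Y^\top Y\to1$ and $\operatorname{tr}(Y^\top Y)^2\to3/2$ in $L^1$. Also, $\|Y\|\le2\|\Gamma\|\le6$ with probability at least $1-e^{-N/2}$.

Let $B$ be the replication of $Y$ from Lem. 4.2, with correlation matrix $R_B$. Then $\|R_B\|=h$ and $\|R_B\|_F^2=h^3$. The two moments of $B^\top B$ have the same limits in probability, and a union bound gives $\mathbb P(\|B\|\le6)\to1$.

Take $R=\epsilon R_B+(1-\epsilon)I$, which has the three stated properties. Condition on $B$ and apply Eq. (6) to $\sqrt\epsilon B$, with $\theta=1-\epsilon$ and $\omega=1+\epsilon$:
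$$\kappa(\mathbf R)\le\omega+(1-\epsilon)\Big(\frac1\omega+\frac{\epsilon}{\omega^3}+\frac{3\epsilon^2}{2\omega^5}+O(\epsilon^3)\Big).$$
The bracket equals $1-\epsilon^2/2+O(\epsilon^3)$, which proves the claim. ∎

A subpolynomial increase of the budget gives a much larger gain. The proof uses the creation and annihilation operator method of [9, 10].

**Theorem 4.4.** *There is a family with $\|R\|_F^2\le h^{3+o(1)}$ and $\kappa(\mathbf R)\le\sqrt2$.*

**Proof 4.4.** Fix $d\ge2$, and put $\ell=\lceil3\log_2\ln h\rceil$ and $p=\lceil\ln^2h\rceil$.

*Coefficients.* Let $[\cdot,\cdot]$ be the standard symplectic form on $\mathbb F_2^{2\ell}$. On the index set $(\mathbb F_2^{2\ell})^d$, of size $k=4^{\ell d}$, define
$$c(x,y)=1+\prod_{j=1}^d\big(1+[x_j,y_j]\big)\in\mathbb F_2.$$
This matrix is symmetric with zero diagonal, and its rank over $\mathbb F_2$ is $2r\le(2\ell+1)^d+1$. The normal form of alternating matrices gives vectors $\alpha_x,\beta_x\in\mathbb F_2^r$ with $c(x,y)=\alpha_x\cdot\beta_y+\alpha_y\cdot\beta_x$.

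Let $\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathsf Z=\operatorname{diag}(1,-1)$. Each matrix $\bigotimes_{i\le r}\mathsf X^{\alpha_{x,i}}\mathsf Z^{\beta_{x,i}}$ is orthogonal, and is either symmetric or skew. Tensor it with $I_2$ in the first case and with $\mathsf{XZ}$ in the second. We obtain symmetric orthogonal matrices $A_x$ of size $b=2^{r+1}=h^{o(1)}$ with
$$A_xA_y=\mathcal E_{xy}A_yA_x,\qquad\mathcal E_{xy}=(-1)^{c(x,y)}.$$

*The sign matrix.* The Hadamard matrix $H_{vw}=(-1)^{[v,w]}$ has size $4^\ell$ and norm $2^\ell$. Writing $\mathbb 1$ for all-ones matrices, we have $\mathcal E=2^{1-d}(\mathbb 1+H)^{\otimes d}-\mathbb 1$. Each term of the tensor power that contains an $H$ has norm at most $2^{-\ell}k$. Therefore
$$\mathcal E\preceq-(1-2^{1-d})\,\mathbb 1+2^{1-\ell}k\,I.\tag{7}$$

*Moments.* Put $Y=k^{-1/2}\sum_xg_xA_x$. Consider $\mathbb R^b$-valued polynomials $f$ in the $g_x$, with the Gaussian $L^2$ inner product. Multiplication by $Y$ equals $L+L^*$, where
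$$L=k^{-1/2}\sum_xA_x(g_x-\partial_x),\qquad L^*=k^{-1/2}\sum_xA_x\partial_x.$$
The relation $\partial_x(g_y-\partial_y)=\delta_{xy}+(g_y-\partial_y)\partial_x$ gives
$$\|Lf\|^2=\|f\|^2+\frac1k\sum_{x,y}\langle A_x\partial_yf,A_y\partial_xf\rangle=\|f\|^2+\frac1k\sum_{x,y}\mathcal E_{xy}\langle A_y\partial_yf,A_x\partial_xf\rangle.$$
If $\deg f\le p$, the Hermite expansion gives $\sum_x\|\partial_xf\|^2\le p\|f\|^2$. By Eq. (7),
$$\|Lf\|^2+(1-2^{1-d})\|L^*f\|^2\le(1+2^{1-\ell}p)\|f\|^2.$$
Hence
$$\|Yf\|^2\le\gamma\|f\|^2,\qquad\gamma=\frac{2(1+2^{1-\ell}p)}{1-2^{1-d}}\to\frac{2}{1-2^{1-d}}.$$
Applying this $p$ times to each constant basis vector gives $\mathbb E\operatorname{Tr}Y^{2p}\le b\gamma^p$.

*Replication.* Apply Lem. 4.2 to $Y$. For each $\epsilon>0$, Markov's inequality gives
$$\mathbb P\big(\|X_R\|^2>(1+\epsilon)\gamma\big)\le h(1+\epsilon)^{-p}\to0.$$
Since $\|\operatorname{Cov}Y\|_F\le\operatorname{Tr}\operatorname{Cov}Y=b$, we have $\|R\|_F^2\le bh^3=h^{3+o(1)}$. Finally, let $d$ tend to infinity sufficiently slowly with $h$. ∎

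**Remark 1.** In both constructions $\mathbb EY^\top Y=\mathbb EYY^\top=I$. Hence $\|R'\|$ and $\|R''\|$ are $(1+o(1))h$, as for independent weights, and these two statistics cannot detect the gain. Since $\|R\|_F^2\le h^2\|R\|$, Thms. 3.3 and 4.3 also locate the threshold for the largest eigenvalue at $\|R\|\asymp h$.

### 4.3. Attaining the Determinant Bounds

**Theorem 4.5.** *(a) For every $\theta\in(0,1]$, there is a family with $R\succeq\theta I$ and $\kappa(\mathbf R)\le\Phi(\theta)$.*

*(b) For $\theta$ sufficiently close to 1, there is a family with $\theta(\mathbf R)\ge\theta$ and $\kappa(\mathbf R)\le2-(1-\theta)/5$.*

**Proof 4.5.** (a) We use an orthogonal design in the sense of [17]. Let $r$ be a power of two that tends to infinity slowly enough that $r2^r=o(h)$. The matrices
$$C_a=\mathsf Z^{\otimes(a-1)}\otimes\mathsf X\otimes I_2^{\otimes(r-a)},\qquad a=1,\dots,r,$$
are anticommuting symmetric signed permutation matrices. Let $\Pi_1,\dots,\Pi_r$ be the translation matrices of the group $\mathbb F_2^{\log_2r}$. They are symmetric, they commute, and their supports partition the $r\times r$ grid.

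For a Hadamard matrix $H$ of order $2^rn$ and $h=r2^rn$, put
$$B=h^{-1/2}\sum_{a=1}^rg_a\,\big(H(C_a\otimes I_n)\big)\otimes\Pi_a.$$
Every entry of $B$ is some $\pm g_a/\sqrt h$. Anticommutation gives $B^\top B=(r^{-1}\sum_ag_a^2)I$, which tends to $I$ in probability. Take $X=\sqrt{1-\theta}\,B+\sqrt\theta\,X_I$ with independent summands, and use Eqs. (6) and (3).

(b) We concentrate the design on a small subspace. Fix a Hadamard order $m$, and put $f=1/m$ and $h=mh_0$. Let $B_0$ be the design above at width $h_0$, and let $B=\sqrt{3/4}\,B_0\oplus0$.

Put $s_i=1/2$ for $i\le h_0$ and $s_i=1$ otherwise, with mean $\bar s=1-f/2$. Let $X_0$ be independent of $B$, with independent entries and variance profile $V_{ij}=s_is_j/\bar s$.

In Lem. 4.1 take $Z=(\Omega-\hat B)^{-1}$, where $\Omega$ is diagonal with entries $2-s_i$ in both halves. Since $(3/2)/(9/4-3/4)=1$, all diagonal entries of $Z$ tend to 1. Hence $\hat B+Z^{-1}+\mathcal D(Z)\to2I$, and $\|B+X_0\|\le2+o(1)$ with high probability.

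The $m^2$ blocks of $B+X_0$ are independent, and the entry variance is constant within each block. Conjugation by $m^{-1/2}H_m\otimes I_{h_0}$, with $H_m$ a Hadamard matrix, therefore makes all entry variances equal. Their common value is $(\bar s+3f/4)/h=(1+f/4)/h$. After division by $\sqrt{1+f/4}$, we have a family with
$$\kappa(\mathbf R)\le2(1+f/4)^{-1/2}=2-f/4+O(f^2).$$
Discarding the covariance of $B$ can only lower the determinant, so
$$-\ln\theta(\mathbf R)\le2f\ln2+\ln\bar s+\ln(1+f/4)=(\ln4-\tfrac14)f+O(f^2).$$
The ratio of the linear coefficients is $1/(4\ln4-1)>1/5$. The claim follows because consecutive admissible values of $f$ have ratio tending to 1. ∎

Let $\kappa_F(\rho)$, $\kappa_{\min}(\theta)$ and $\kappa_{\det}(\theta)$ be the infima of the radius under the constraints $\rho(\mathbf R)\le\rho$, $R\succeq\theta I$ and $\theta(\mathbf R)\ge\theta$, respectively. Thms. 3.3, 3.7, 4.3 and 4.5 combine as follows.

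**Corollary 4.6.**

1. *$\kappa_F(\rho)=2$ if and only if $\rho=0$. For small $\rho$, we have $\rho/3\le2-\kappa_F(\rho)\le6\rho^{1/5}$.*
2. *$\kappa_{\min}(\theta)=\Phi(\theta)$ for all $\theta\in(0,1]$.*
3. *$\sqrt{1+3\theta}\le\kappa_{\det}(\theta)\le\Phi(\theta)$ for all $\theta\in(0,1]$, and $\kappa_{\det}(\theta)=\Phi(\theta)$ for $\theta\le1/37$.*
4. *For $\theta<1$ close to 1, we have $(1-\theta)/5\le2-\kappa_{\det}(\theta)\le1-\theta$, and hence $\kappa_{\det}(\theta)<\Phi(\theta)$.*

**Remark 2.** With a large determinant budget, it is optimal to spread an orthogonal design over the whole layer. With a small budget this is strictly suboptimal, and concentrating the design on a small subspace improves the order of the gain.

## 5. Consequences for the PAC-Bayesian Bound

As in [1], consider a layer with prior $\mathcal N(0,\sigma^2I)$ and posterior $\mathcal N(\operatorname{vec}W,\sigma^2R)$. Suppose that the margin tolerates $\|U\|\le\beta$, and that we require this event with probability tending to one. We may then take $\sigma=\beta/(t\sqrt h)$ for any $t>\kappa(\mathbf R)$, and for no $t<\kappa(\mathbf R)$. This gives
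$$\mathrm{KL}=\frac{\|W\|_F^2}{2\sigma^2}-\frac12\ln\det R=\frac{h^2}{2}\big(at^2-\operatorname{tr}\ln R\big),\qquad a=\frac{\|W\|_F^2}{h\beta^2}.$$
For fixed $a>0$, the best asymptotic coefficient of $h^2/2$ is therefore
$$\mathcal K(a)=\inf_{\mathbf R}\big\{a\,\kappa(\mathbf R)^2-\ln\theta(\mathbf R)\big\}.$$
Independent weights give $4a$.

**Corollary 5.1.** *We have $\mathcal K(a)=4a$ for $a\le1/3$, and $\mathcal K(a)<4a$ for $a>\frac34\ln4\approx1.04$. Always $\mathcal K(a)\ge a$, and $\mathcal K(a)/a\to1$ as $a\to\infty$. For all sufficiently large $a$,*
$$\mathcal K(a)=\min_{0<\theta\le1}\{a\Phi(\theta)^2-\ln\theta\}.$$
*Over Kronecker mixtures, the infimum is $4a$ for every $a$.*

**Proof 5.1.** By Thm. 3.7(a), the objective is at least $a(1+3\theta)-\ln\theta$, where $\theta=\theta(\mathbf R)$. This is at least $a$. For $a\le1/3$ it is at least $4a$, since $-\ln\theta\ge1-\theta$.

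By Thm. 4.5(a), $\mathcal K(a)\le a\Phi(\theta)^2-\ln\theta$ for every $\theta$. The value $\Phi(1/4)^2=8/3$ gives the strict improvement, and small $\theta$ gives the limit.

Families with $\theta(\mathbf R)>1/37$ have objective at least $40a/37$, so they are not competitive for large $a$. Thm. 3.7(c) applies to the others. The last claim follows from Thm. 3.4. ∎

**Remark 3.** The decorrelation principle of [1] is thus asymptotically correct for Kronecker-factored posteriors, and it fails for general correlations when the tolerance $\beta$ is small. This comparison is within the model of [1], where prior and posterior have the same marginal variances. It concerns the bound, and we make no empirical claim about S$^2$O training.

## 6. Related Work

Spectrally normalized PAC-Bayesian bounds originate in [2] and were extended to adversarial losses in [3, 4]. Correlated perturbations are studied in [1], and anisotropic ones adapted to the network in [5]. These works bound the effect of a perturbation from above.

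For correlated Gaussian matrices, upper bounds in terms of $\|R\|$ were developed in [6, 7] and recently sharpened in [9]. The two-sided bounds of [8] identify the norm asymptotically when $\|R\|=o(h/\ln^3h)$ and $\|R'\|,\|R''\|=O(h)$. The qualitative part of Thm. 3.3 is close to the moment comparisons of [7], and can be viewed as an analogue of the Alon–Boppana bound. Thms. 3.4 and 3.7 place no restriction on $\|R\|$. To our knowledge, these two theorems, the sharpness of the thresholds and the exact trade-offs are new.

Several ingredients are borrowed. Combining resolvents with integration by parts and the Poincaré inequality is standard [12], and the resulting identity is a form of the matrix Dyson equation [13]. The function $\Phi$ is the known spectral edge of an information-plus-noise matrix with constant signal [14]; what we prove is its extremality. The value $\sqrt2$ is the limit as $q\to-1$ of the $q$-Gaussian edge $2/\sqrt{1-q}$ [15], and modeling such variables by commutation signs goes back to Speicher [16]. The operator argument in Thm. 4.4 follows [9, 10]. What that theorem adds is a sign pattern of low binary rank and small discrepancy, which keeps the blocks small enough to approach the threshold $h^3$.

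## 7. Conclusion

Independent weights asymptotically minimize the perturbation radius below the scales $\|R\|_F^2\asymp h^3$ and $-\ln\det R\asymp h^2$, and among all Kronecker mixtures. Beyond these scales correlation helps, and we computed the best possible gain under a smallest-eigenvalue constraint and under a large determinant budget. Three points remain unresolved: the order of $2-\kappa_F(\rho)$ between $\rho$ and $\rho^{1/5}$, the exact value of $\kappa_{\det}(\theta)$ for $1/37<\theta<1$, and the smallest radius at $\|R\|_F^2=h^{3+o(1)}$, which we only place in $[1,\sqrt2]$.

## Appendix A. A Resolvent Identity and the Proof of Lem. 3.2

**Setup.** Let $R\succeq0$ with $\operatorname{tr}R\le1$. Fix $z>t>\kappa(\mathbf R)$ and put $\eta=z-t$. Choose a smooth odd function $\chi$ that equals the identity near $[-t,t]$ and satisfies $|\chi|\le t+\eta/2$ and $|\chi'|\le1$. Put
$$\phi=\frac1{z-\chi},\qquad G=\phi(\hat X),\qquad M=\mathbb EG,\qquad\Delta=G-M.$$
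Then $(2z)^{-1}I\preceq G\preceq(2/\eta)I$. Since $X$ and $-X$ have the same law, $\mathbb EG^{-1}=zI$ and $JMJ=M$. The latter says that $M$ is block diagonal.

In an eigenbasis of $\hat X$, the derivative $D\phi$ of the matrix function $\phi$ multiplies entries by divided differences of $\phi$. So it is self-adjoint for the Frobenius inner product, with norm at most $4/\eta^2$. The Poincaré inequality, applied to linear functionals of $G$, gives
$$\operatorname{Cov}G\preceq\mathbb E[D\phi\,\operatorname{Cov}(\hat X)\,D\phi].$$
The nonzero eigenvalues of $\operatorname{Cov}\hat X$ are those of $2R/h$. Hence
$$\|\operatorname{Cov}G\|\le\frac{32\|R\|}{\eta^4h},\qquad\|\operatorname{Cov}G\|_F\le\frac{32\|R\|_F}{\eta^4h}.\tag{8}$$

Let $R=R_0+R_1$ with $R_0,R_1\succeq0$, and let $X=X_0+B$ be the corresponding sum of independent Gaussian matrices. Write $\hat X_0=\sum_ig_iA_i$, and let $\mathcal S(Z)=\sum_iA_iZA_i$ act on symmetric matrices. Then
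$$\|\mathcal S\|_F^2\le\Big\|\sum_iA_i\otimes A_i\Big\|_F^2=\sum_{i,j}(\operatorname{Tr}A_iA_j)^2=\frac{4\|R_0\|_F^2}{h^2}.\tag{9}$$
For symmetric $A$ and $Z\succ0$, diagonalizing $Z$ and using $x/y+y/x\ge2$ gives
$$\operatorname{tr}(AZAZ^{-1})\ge\operatorname{tr}A^2,\qquad\text{and hence}\qquad\operatorname{tr}\big(\mathcal S(M)M^{-1}\big)\ge\operatorname{tr}R_0.\tag{10}$$

**The identity.** We claim that
$$\mathbb E\big[(z-\hat B-\mathcal S(G))\,G\mid B\big]=I+\Xi,\qquad|\Xi|_1\to0.\tag{11}$$
Integration by parts in the $g_i$ shows that $\Xi$ is the conditional expectation, given $B$, of
$$(z-\hat X)G-I+\sum_iA_i\big(D\phi[A_i]-GA_iG\big).$$
This expression vanishes when $\|X\|\le t$. By Cauchy–Schwarz, its normalized trace norm is always at most
$$C(t,z)\Big(1+(\operatorname{tr}\hat X^2)^{1/2}+\sum_i\operatorname{tr}A_i^2\Big).$$
Since $\sum_i\operatorname{tr}A_i^2\le\mathbb E\operatorname{tr}\hat X^2\le1$, we get $|\Xi|_1=O(\mathbb P(\|X\|>t)^{1/2})\to0$.

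**Proof for Lem. 3.2.** We may assume that $\kappa(\mathbf R)$ and $\rho=\rho(\mathbf R)$ are finite. Take $R_0=R$ and $B=0$. Multiply Eq. (11) on the right by $M^{-2}$ and take traces:
$$\operatorname{tr}\big(\mathcal S(M)M^{-1}\big)=\operatorname{tr}(zM^{-1}-M^{-2})-\mathbb E\operatorname{tr}\big(\mathcal S(\Delta)\Delta M^{-2}\big)+o(1).$$
The left side is at least $1-o(1)$ by Eq. (10), and the first term on the right is at most $z^2/4$.

For the second term, expand $\Delta$ in an orthonormal eigenbasis of $\operatorname{Cov}G$. Cauchy–Schwarz and Eqs. (8) and (9) bound its absolute value by
$$\frac1{2h}\|M^{-2}\|\,\|\mathcal S\|_F\,\|\operatorname{Cov}G\|_F\le\frac{128z^2}{\eta^4}\cdot\frac{\|R\|_F^2}{h^3}.$$
Thus $1\le z^2(1/4+128\rho/\eta^4)$, which implies $t+\eta\ge2-512\rho/\eta^4$. Choose $\eta=4\rho^{1/5}$, or let $\eta\to0$ if $\rho=0$, and then let $t\downarrow\kappa(\mathbf R)$. ∎

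## Appendix B. Proof of Lem. 3.5

Choose $t$ with $\kappa(\mathbf R)<t<z$, and use the setup of Appendix A.

**Splitting the covariance.** Testing $X$ against a top eigenvector of $R$ gives
$$\|X\|\ge\|X\|_F/\sqrt h\ge|g|\,\|R\|^{1/2}/h$$
for a standard Gaussian $g$. Since $\mathbb P(\|X\|\le t)\to1$, this forces $\|R\|=o(h^2)$.

For part (b), take $R_0=\theta I$. For part (a), take $R_0=\min(R,T)$ with $T=h/\|R\|^{1/2}\to\infty$. In the latter case, $\ln(x/T)\le x/T$ gives
$$\operatorname{tr}\ln R_0\ge\operatorname{tr}\ln R-1/T.\tag{12}$$
In both cases $\|R_0\|\,\|R\|=o(h^2)$. By Eqs. (8) and (9), and since $\|R_0\|_F^2\le h^2\|R_0\|$,
$$|\mathcal S(\Delta)|_2^2\le\frac1{2h}\|\mathcal S\|_F^2\,\|\operatorname{Cov}G\|=O\big(\|R_0\|\,\|R\|/h^2\big)\to0.$$

Put $Q=\mathbb E[G\mid B]^{-1}$, so that $(\eta/2)I\preceq Q\preceq2zI$. We may now replace $\mathcal S(G)$ by $\mathcal S(M)$ in Eq. (11). Multiplying on the right by $Q$ gives
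$$\big|Q-(z-\mathcal S(M)-\hat B)\big|_1\to0.\tag{13}$$
Let $\Omega=\mathbb EQ$. It is block diagonal, because $JQ(B)J=Q(-B)$. Operator convexity of the inverse and Eq. (13) give
$$M^{-1}\preceq\Omega\preceq\mathbb EG^{-1}=zI,\qquad|z-\Omega-\mathcal S(M)|_1\to0.\tag{14}$$

**The variance of $X_0$.** Eqs. (10) and (14) yield
$$\operatorname{tr}\big((z-\Omega)M^{-1}\big)\ge\operatorname{tr}R_0-o(1).\tag{15}$$

**The variance of $B$.** Write $Q=Q_d+Q_o$, where $Q_d=(Q+JQJ)/2$ is the block-diagonal part. Since $\mathcal S(M)$ is block diagonal, Eqs. (13) and (14) give $|Q_d-\Omega|_1\to0$ and $|Q_o+\hat B|_1\to0$. By (G1) and (G3), $|\hat B|_4$ is bounded. Hölder's inequality then gives $|Q_o+\hat B|_2\to0$.

By the Schur complement formula, the block-diagonal part of $Q^{-1}$ is $(Q_d-Q_oQ_d^{-1}Q_o)^{-1}$. Its expectation is $M$, because $M=\mathbb EQ^{-1}$ is block diagonal. Operator convexity now gives
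$$M^{-1}\preceq\Omega-\mathbb E[Q_oQ_d^{-1}Q_o].$$
Multiply by $\Omega$, take traces, and use Eq. (10):
$$\operatorname{tr}\big(\Omega(\Omega-M^{-1})\big)\ge\mathbb E\operatorname{tr}(Q_dQ_oQ_d^{-1}Q_o)-o(1)\ge\mathbb E\operatorname{tr}Q_o^2-o(1)=1-\operatorname{tr}R_0-o(1).\tag{16}$$

**The determinant.** Assume $\theta>0$, since otherwise the third inequality is vacuous. Fix $\epsilon>0$ and put $Y=(z+\epsilon-\Omega)^{-1}$. By Eq. (14), $\operatorname{tr}(Y\mathcal S(M))\le1+o(1)$.

Write $Y=\operatorname{diag}(Y_1,Y_2)$ and $M=\operatorname{diag}(M_1,M_2)$. The arithmetic–geometric mean inequality for eigenvalues gives
$$\operatorname{tr}\big(Y\mathcal S(M)\big)=\tfrac12\operatorname{tr}\big(R_0(M_2\otimes Y_1)\big)+\tfrac12\operatorname{tr}\big(R_0(Y_2\otimes M_1)\big)\ge e^{\operatorname{tr}\ln R_0+\operatorname{tr}\ln Y+\operatorname{tr}\ln M}.$$
Consequently,
$$\operatorname{tr}\ln(z+\epsilon-\Omega)+\operatorname{tr}\ln M^{-1}\ge\operatorname{tr}\ln R_0-o(1).\tag{17}$$

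**Passing to scalars.** Choose $e$ uniformly from an orthonormal eigenbasis of $\Omega$, and put $\omega=e^\top\Omega e$ and $u=e^\top M^{-1}e$. Then $\eta/2\le u\le\omega\le z$.

The left sides of Eqs. (15) and (16) equal $\mathbb E(z-\omega)u$ and $\mathbb E\,\omega(\omega-u)$. By Hadamard's determinant inequality, the left side of Eq. (17) is at most $\mathbb E\ln((z+\epsilon-\omega)u)$.

Pass to a subsequence along which $(\omega,u)$ converges in law and $\operatorname{tr}R_0\to s$. This gives the first two inequalities of Eq. (2). The third follows from Eqs. (12) and (17) on letting $\epsilon\downarrow0$, by monotone convergence. Also $s\ge\theta$, because $\operatorname{tr}R_0\ge e^{\operatorname{tr}\ln R_0}$. This proves (a).

For (b), we have $s=\theta$ and $\mathcal S(M)=\theta\operatorname{diag}\big((\operatorname{tr}M_2)I,(\operatorname{tr}M_1)I\big)$. The two traces agree because $XX^\top$ and $X^\top X$ have the same spectrum. So $\mathcal S(M)$ is a multiple of the identity, and Eq. (14) makes the limiting $\omega$ constant. ∎

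## Appendix C. Proof of Lem. 3.6

**Parametrization.** For $x\in[1/2,1)$, put $p=2x(1-x)^2$ and $q=x^2(2x-1)$. The ratio $q/p$ increases from 0 to infinity. Hence each $\theta\in(0,1]$ equals $p/(p+q)$ for exactly one $x$. Substitution in Eq. (1) gives
$$\zeta=\frac{3x-1}{1-x},\qquad\Phi(\theta)^{-2}=p+q.$$
The function $\omega\mapsto\omega+p\omega/(\omega^2-q)$ is convex on $(\sqrt q,\infty)$. At $\omega=x$ it has derivative 0 and value 1. Rescaling by $\sqrt{p+q}$ proves Eq. (3).

As $x\to1$, we have $p+q\to1$. For $x=1/2+y$ with $y\to0$, we have $p+q=1/4+y^2+4y^3$ and $1-\theta\sim2y$. These give the two asymptotic claims.

**Proof of Eq. (4).** The condition $\theta\le1/37$ means $x\ge9/10$. Put $\Lambda(\omega)=2\omega(1-\omega)(2\omega-1)$ and $\lambda=\Lambda(x)$. On $[1/2,1]$, the cubic $\Lambda$ increases up to $1/2+\sqrt3/6<9/10$ and then decreases. Thus $0<\lambda\le0.144$.

Let $F(\omega,u)$ be the left side of Eq. (4). It tends to $-\infty$ as $u\to0$ or $\omega\to1$, so it attains its maximum. On the boundary $u=\omega$ it is at most $1/4+\lambda\ln(1/4)$. The value $F(0.9,0.18)=0.666+\lambda\ln0.018$ exceeds this by $0.416-\lambda\ln(125/9)>0$. So the maximum is at an interior critical point.

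The critical point equations reduce to $\omega>1/2$, $u=\lambda/(2\omega-1)$ and $\Lambda(\omega)=\lambda$. The last equation has two roots $x'<x$ in $(1/2,1)$. Along the curve $u=\lambda/(2\omega-1)$, the derivative of $F$ is $2\omega(1-\lambda/\Lambda(\omega))$, which is positive on $(x',x)$. The maximum is therefore at $\omega=x$ and $u=2x(1-x)$. There $F=p+q+\lambda\ln p$, which is the right side of Eq. (4). ∎
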